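# A Complexity Dichotomy for AUC Optimization subject to AUC-based Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that maximize the area under the ROC curve (AUC) subject to AUC-based fairness constraints usually replace the AUCs by surrogates. We study the original problem: match the AUC of the best fair linear scorer, and satisfy the constraints, up to an error $\epsilon$. The $d$ features are subgaussian and smooth, and the labels are arbitrary. We prove that one linear-algebraic property of the fairness metric decides the cost. If the metric is *flat*, a one-pass algorithm solves the problem globally in quasi-polynomial time from $d^{O(\log(1/\epsilon))}$ data points. Every other metric costs $d^{\Omega(1/\epsilon^2)}$ in the statistical query model, and admits no quasi-polynomial algorithm unless continuous LWE does. When the scorer may use the group, group-AUC and intra-group fairness are flat. Inter-group fairness, the equality gaps and background-subgroup fairness are not. For these five metrics our upper and lower bounds have matching exponents.

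## 1 INTRODUCTION

Risk scores in lending, medicine and criminal justice are often built before anyone knows which threshold will be applied to them. Their fairness is therefore measured by comparing AUCs between subpopulations. Several such metrics are in use (Beutel et al., 2019; Borkan et al., 2019; Kallus and Zhou, 2019).

Yao, Lin and Yang (2023) placed these metrics in one class and posed training as AUC maximization subject to a constraint from that class. They replaced each indicator by a quadratic loss, which let them process one data point at a time. Their convergence theorems concern the resulting surrogate problem. They suggest that the gap between the two problems explains their weaker results under tight constraints, and they leave other losses open.

In this paper, we ask how much computation is needed to close that gap. The answer splits their class in two. Each metric is described by a small skew-symmetric matrix. We call the metric *flat* if this matrix vanishes on a certain subspace (Definition 3), and *curved* otherwise.

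- **Flat metrics are quasi-polynomial.** The original non-convex problem can be solved globally from $d^{O(\log(1/\epsilon))}$ data points arriving one at a time (Theorem 1).
- **Every curved metric is hard.** It costs $d^{\Omega(1/\epsilon^2)}$ in the statistical query model and is at least as hard as continuous LWE, even if the algorithm may return any scorer (Theorem 3). Theorem 2 gives the corresponding upper bound.

For the five examples of Yao et al. (2023), the classification is as follows.

| Fairness metric | Scorer sees the group | Scorer does not |
|---|---|---|
| Group AUC | flat | flat |
| Intra-group pairwise | flat | curved |
| Inter-group pairwise (xAUC) | curved | curved |
| Average equality gaps | curved | curved |
| BPSN AUC versus BNSP AUC | curved | curved |

Thus exchanging an intra-group constraint for an inter-group one raises the exponent of $d$ from $\log(1/\epsilon)$ to $1/\epsilon^2$. The reason is that label patterns oscillating with frequency $\omega$ along the score move a flat metric by $e^{-\Omega(\omega^2)}$, but can move a curved one by $\Theta(1/\omega)$. The objective is flat. A hidden oscillation can therefore satisfy a curved constraint at almost no cost in AUC, and an algorithm has to find it in order to compete.

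Our main algorithm returns a randomized nonlinear scorer. Under a stronger assumption on the features, Theorem 4 returns a linear one.

## 2 RELATED WORKS

In-processing methods for AUC-based fairness include proxy-Lagrangian, penalty and minimax methods (Narasimhan et al., 2020; Vogel et al., 2021; Yang et al., 2023). The method of Yao et al. (2023) builds on the min-max identity of Ying et al. (2016). Post-processing methods adjust a given score (Kallus and Zhou, 2019; Cui et al., 2023; Liu et al., 2025). In classification, Lohaus et al. (2020) show that relaxed constraints can admit unfair models, and C. Song et al. (2026) study when surrogates are consistent. For the original problem over linear scorers, we know of no earlier global guarantee other than exhaustive search, which is exponential in $d$.

Without fairness constraints, agnostic classification by halfspaces under Gaussian features has statistical query complexity $d^{\Theta(1/\epsilon^2)}$ (Kalai et al., 2008; Diakonikolas et al., 2010, 2021b). The exponent becomes logarithmic in $1/\epsilon$ if noise is added to the benchmark (Chandrasekaran et al., 2024; Diakonikolas and Kane, 2026). Our benchmark has no added noise. Only the feature distribution is smooth, as in Kane et al. (2013).

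Our algorithm learns a calibrated, multiaccurate forecaster and optimizes on the distribution it simulates. This strategy is due to Gopalan et al. (2023) and, with constraints, to Hu et al. (2023). Their objectives and constraints are built from single-point losses. The forecaster follows Blackwell (1956) and Vovk et al. (2005), and the band-limited approximation of a step follows Diakonikolas et al. (2010). Theorem 2 is largely assembled from these ideas. Theorem 4 adapts the dimension reduction of Diakonikolas et al. (2021a); see also Tikhonov and Vasilyan (2026).

Our lower bounds use the hidden-direction method of Diakonikolas et al. (2017) and the continuous LWE problem of Bruna et al. (2021). The latter has been applied to periodic neurons (M. J. Song et al., 2021) and halfspaces (Diakonikolas et al., 2023). Huang and Juba (2026) prove cryptographic hardness of subgroup fairness auditing. The new parts of this paper are the flatness criterion, the quasi-polynomial treatment of all flat constraints, and the construction showing that every other constraint is hard.

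## 3 PRELIMINARIES

A data point is $z=(\xi,\zeta,\gamma)$, with features $\xi\in\mathbb R^d$, $d\ge2$, a label $\zeta\in\{\pm1\}$ and a group $\gamma$ from a fixed finite set. We call $c=(\zeta,\gamma)$ its *cell* and write $\mathcal C$ for the set of cells. The probabilities $q_c=\Pr(c)$ are positive and known. The positive and negative cells form the sets $\mathcal D_+$ and $\mathcal D_-$.

We treat two settings together. In the *aware* setting, each group, viewed as a set of two cells, is a *stratum*. In the *blind* setting, the only stratum is $\mathcal C$. Let $g$ be the stratum of $z$ and let $x=(\xi,g)$. A *scorer* $S$ maps $x$ to a real number, possibly using randomness drawn independently for each individual. A *linear* scorer is $h(x)=w^\top\xi+b_g$ with $w\ne0$. By scaling we may take $\|w\|_2=1$.

**Definition 1 (AUC-based fairness metric).** For nonempty $\mathcal G,\mathcal G'\subset\mathcal C$ and independent data points with scores $S,S'$, let
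$$\mathrm{AUC}_S(\mathcal G,\mathcal G')=\tfrac12+\tfrac12\,\mathbb E[\operatorname{sign}(S-S')\mid c\in\mathcal G,\ c'\in\mathcal G'].$$
Let $\mathrm{AUC}(S)=\mathrm{AUC}_S(\mathcal D_+,\mathcal D_-)$. A *metric* is a difference $\Delta(S)=\mathrm{AUC}_S(\mathcal G_1,\mathcal G_1')-\mathrm{AUC}_S(\mathcal G_2,\mathcal G_2')$.

This is the definition of Yao et al. (2023) for sets determined by label and group, with ties broken at random. Given metrics $\Delta_1,\dots,\Delta_m$ and levels $\kappa_i\ge0$, their original problem is
$$\mathrm{OPT}=\sup\{\mathrm{AUC}(h):\ h\text{ linear},\ |\Delta_i(h)|\le\kappa_i,\ i=1,\dots,m\}.\tag{1}$$

**Definition 2.** A scorer $S$ is an *$\epsilon$-solution* if $\mathrm{AUC}(S)\ge\mathrm{OPT}-\epsilon$ and $|\Delta_i(S)|\le\kappa_i+\epsilon$ for all $i$.

**Assumption 1.** There is a known $R\ge1$ such that, for every stratum $g$, unit vector $w$ and $t\in\mathbb R$,
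$$\mathbb E[e^{(w^\top\xi)^2/R^2}\mid g]\le e,\qquad \big|\mathbb E[e^{\mathrm it\,w^\top\xi}\mid g]\big|\le e^{-t^2/2}.$$

This holds if, within each stratum, $\xi$ is a subgaussian vector plus an independent $N(0,I)$ vector. Within a stratum, the cell may depend on $\xi$ in any way. We assume that (1) is feasible, which the Borsuk–Ulam theorem guarantees when $d>m$. Implied constants may depend on $\mathcal C$, $q$ and the metrics, but not on $d$, $R$, $\epsilon$ or the levels. Running times count operations on real numbers.

A scorer has a *family* of measures $\mu_c(\cdot)=\Pr(S\in\cdot,\ \text{cell}=c)$. For a set $\mathcal G$ of cells, write $\mu_{\mathcal G}=\sum_{c\in\mathcal G}\mu_c$, and likewise $u_{\mathcal G}$ for $u\in\mathbb R^{\mathcal C}$. For signed measures $\nu,\nu'$, define the *rank function* and the antisymmetric *bracket*
$$\rho_\nu(s)=\int\operatorname{sign}(s-s')\,d\nu(s'),\qquad[\nu',\nu]=\int\rho_\nu\,d\nu'.$$
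For a skew-symmetric matrix $M$, put $M(u,u')=u^\top Mu'$ and $M[\mu]=\sum_{c,c'}M_{cc'}[\mu_c,\mu_{c'}]$. If
$$M_{\mathcal G,\mathcal G'}(u,u')=\frac{u_{\mathcal G}u'_{\mathcal G'}-u_{\mathcal G'}u'_{\mathcal G}}{4q_{\mathcal G}q_{\mathcal G'}},\tag{2}$$
then $\mathrm{AUC}_S(\mathcal G,\mathcal G')=\frac12+M_{\mathcal G,\mathcal G'}[\mu]$. Hence $\mathrm{AUC}(S)=\frac12+M_0[\mu]$ with $M_0=M_{\mathcal D_+,\mathcal D_-}$. Likewise $\Delta_i(S)=M_i[\mu]$, where $M_i$ is a difference of two matrices (2).

**Definition 3 (Flat and curved metrics).** Let $\mathcal Z=\{\theta\in\mathbb R^{\mathcal C}:\theta_g=0\text{ for every stratum }g\}$. A skew-symmetric matrix $M$, or its metric, is *flat* if $M(\theta,\theta')=0$ for all $\theta,\theta'\in\mathcal Z$. Otherwise it is *curved*.

The objective $M_0$ is flat, because $\theta_{\mathcal D_-}=-\theta_{\mathcal D_+}$ on $\mathcal Z$. Appendix A verifies the table in Section 1.

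Let $\mathcal B_\omega$ be the set of functions $\psi:\mathbb R\to\mathbb R$ with $\sup|\psi^{(j)}|\le\omega^j$ for all $j\ge0$. It is closed under shifts, reflections and averages. Put
$$\operatorname{dist}_\omega(\mu,\mu')=\max_c\sup_{\psi\in\mathcal B_\omega}\Big|\int\psi\,d(\mu_c-\mu'_c)\Big|.$$
A family of nonnegative measures of total mass one is *smooth* if each stratum total $\mu_g$ has Fourier transform bounded by $e^{-t^2/2}$. By Assumption 1, the family of a linear scorer is smooth. The next lemma, proved in Appendix B, separates the two cases.

**Lemma 1.** Let $\omega\ge1$, and let $\mu,\mu'$ be smooth with $\operatorname{dist}_\omega(\mu,\mu')\le\delta$.

(a) If $M$ is flat, there are constants $a_{cg}$ such that $M[\nu]=\sum_{c,g}a_{cg}[\nu_c,\nu_g]$ for every family $\nu$. Moreover, $|M[\mu]-M[\mu']|=O(\delta+e^{-\omega^2/2})$.

(b) For every $M$, $|M[\mu]-M[\mu']|=O(\delta+1/\omega)$.

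A *statistical query (SQ) algorithm* (Kearns, 1998) adaptively chooses $N$ functions $Q(z)\in[-1,1]$. It receives each $\mathbb E\,Q(z)$ up to an adversarial error $\tau$. We call $N/\tau^2$ its *cost*. This model includes first-order methods that use approximate population gradients (Feldman et al., 2017).

## 4 FLAT CASE

The algorithm has two stages. The first learns a forecast of the cell that is calibrated and has almost no correlation between its errors and low-degree polynomials.

Fix $\delta\le1/2$ with $1/\delta$ an integer. Let $\mathcal P_g$ be the set of probability vectors supported on $g$ with entries in $\mathbb Z/T$. For $p\in\mathcal P_g$, fix a probability vector $\bar p$ supported on $g$, with entries in $\delta\mathbb Z$ and $\|p-\bar p\|_\infty\le\delta$. Writing $e_c$ and $e_{\bar p}$ for standard basis vectors, define
$$\Psi(x,p)=\Big(\big(\xi^{\otimes j}/(R^j\sqrt{j!})\big)_{j=0}^k,\ e_{\bar p}\Big).$$

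> **Algorithm 1: One-Pass Forecaster**
>
> 1. Set $W_1=0$.
> 2. For $t=1,\dots,T$:
>    - For any $x$, let $P_t(x)$ be a random element of $\mathcal P_g$ whose law minimizes $\max_{c\in g}\mathbb E[(e_c-P_t(x))^\top W_t\Psi(x,P_t(x))]$. This is a linear program.
>    - Receive $z_t$ and set $W_{t+1}=W_t+D_t$, where $D_t=\mathbb E[(e_{c_t}-P_t(x_t))\Psi(x_t,P_t(x_t))^\top]$ and the expectation is over $P_t$ only.
> 3. Output $P(x)=P_t(x)$, with $t$ drawn uniformly at each call.

For a linear scorer $h$ with family $\mu$, define the *simulated family* $\tilde\mu_c(\cdot)=\mathbb E[P_c\,\mathbb I(h\in\cdot)]$. Since $P$ is supported on the stratum of $x$, we have $\tilde\mu_g=\mu_g$. In particular $\tilde\mu$ is smooth.

**Proposition 1.** Let $\omega^2\ge2\ln(1/\delta)$ and $k=\lceil8\omega^2R^2\rceil$. For some $T=d^{O(k)}$, Algorithm 1 runs in time $d^{O(k)}$ and, with probability at least $0.95$,
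$$\sum_\beta\big|\Pr(c,\bar P=\beta)-\beta_c\Pr(\bar P=\beta)\big|\le2\delta\quad\text{for every cell }c,\tag{3}$$
and $\operatorname{dist}_\omega(\mu,\tilde\mu)\le2\delta$ for every linear scorer.

The second stage draws the score from a kernel $K(\cdot\mid\bar P)$ on the grid
$$\mathcal S=\delta\mathbb Z\cap[-L,L],\qquad L=(2|\mathcal C|+1)R\sqrt{\ln(e/\delta)}.$$
The AUCs are quadratic in $K$, but become linear once certain rank functions are fixed. Let $\mathcal E$ be a partition of $\mathcal C$ such that $M_i[\nu]=\sum_{c,\,E\in\mathcal E}a^i_{cE}[\nu_c,\nu_E]$ for $i=0,\dots,m$. The single cells always form such a partition. By Lemma 1(a), so do the strata in the flat case. Let $\mathcal N$ be a finite set of functions $\mathcal S\to[-1,1]$, and let $C$ be a large constant.

> **Algorithm 2: Search over Rank Functions**
>
> 1. From $\mathrm{poly}(1/\delta)$ new data points, compute the empirical law $\hat J$ of $(c,\bar P)$. Write $\hat\mu^K_c=\sum_\beta\hat J(c,\beta)K(\cdot\mid\beta)$.
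> 2. For each $(r_E)\in\mathcal N^{\mathcal E}$, put $\Gamma_i(K)=\sum_{c,E}a^i_{cE}\int r_E\,d\hat\mu_c^K$. Maximize $\Gamma_0(K)$ subject to the linear constraints
> $$|\Gamma_i(K)|\le\kappa_i+C\delta\ \ (i\ge1),\qquad|\rho_{\hat\mu^K_E}(s)-r_E(s)|\le C\delta\ \ (s\in\mathcal S,\ E\in\mathcal E).$$
> 3. Output $S\sim K(\cdot\mid\bar P(x))$ for the kernel with the largest value found.

**Proposition 2.** Suppose that (3) holds and that, for every linear scorer,

(i) $|M_i[\mu]-M_i[\tilde\mu]|=O(\delta)$ for $i=0,\dots,m$, and

(ii) each $\rho_{\tilde\mu_E}$, $E\in\mathcal E$, is within $O(\delta)$ on $\mathcal S$ of a member of $\mathcal N$.

Then Algorithm 2 returns an $O(\delta)$-solution with probability at least $0.95$.

Flatness is used twice. It gives (i) with $\omega^2=2\ln(1/\delta)$. It also confines the search to the rank functions of strata, which are analytic and so have a small net. The proofs are in Appendix C.

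**Theorem 1.** Suppose Assumption 1 holds and $\Delta_1,\dots,\Delta_m$ are flat. With probability at least $0.9$, Algorithms 1 and 2 return an $\epsilon$-solution of (1). They make one pass over $d^{O(R^2\log(1/\epsilon))}$ data points and take time
$$d^{O(R^2\log(1/\epsilon))}+e^{O(R\log^2(1/\epsilon))}.$$

**Remark 1.** The levels enter only in step 2 of Algorithm 2, so one pass yields the whole Pareto frontier. Exact feasibility is also available if $\kappa:=\min_i\kappa_i\ge\epsilon$. Add $3L$ to each score independently with probability $p$. This multiplies every bracket by $p^2+(1-p)^2$. Choosing this factor to be $\kappa/(\kappa+\epsilon)$ removes the violation and lowers the AUC by at most $\epsilon/(2\kappa)$.

The logarithmic exponent is necessary, as we show in Appendix D.

**Proposition 3.** Let $\epsilon$ be small and $d\ge\ln^3(1/\epsilon)$. An SQ algorithm that finds an $\epsilon$-solution with probability $2/3$ has cost $d^{\Omega(\log(1/\epsilon))}$, even if $\xi\sim N(0,I)$ in each stratum and all $\kappa_i=1$.

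## 5 CURVED CASE

With Lemma 1(b), the same algorithms handle every metric at a much higher cost.

**Theorem 2.** Under Assumption 1, for any metrics, Algorithms 1 and 2 return an $\epsilon$-solution with probability at least $0.9$, using $d^{O(R^2/\epsilon^2)}$ data points and time.

We now show that every curved metric forces this increase. Let $\Delta=\Delta_1$ be curved, with matrix $M$, and set $\kappa_i=1$ for $i\ge2$. Replacing $M$ by $-M$ does not change (1).

We first divide the population into *types* for which the Lagrangian can be maximized explicitly and the multiplier is positive. Let $\Phi$ be the standard normal distribution function.

**Lemma 2.** After possibly replacing $M$ by $-M$, there exist:

- nonzero vectors $u_1,\dots,u_J\ge0$, each supported on one stratum, with $\sum_ju_j=q$;
- integers $l_1=l_2=0$ and distinct nonzero integers $l_3,\dots,l_J$;
- vectors $\theta_1,\theta_2\in\mathcal Z$ and numbers $t\in[-1,1]$, $\lambda>0$;

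such that, with $\Lambda=M_0-\lambda M$:

(a) $u_j\pm2\theta_j\ge0$ for $j=1,2$, and $M(\theta_1,\theta_2)>0$;

(b) $\Lambda(u_1,u_2)=0$, and $\Lambda(u_j,u_{j'})>0$ whenever $l_j>l_{j'}$;

(c) $\Delta_*:=2M(u_1,u_2)(2\Phi(t/2)-1)+2\sum_{l_j>l_{j'}}M(u_j,u_{j'})>0$.

Let $\omega=c_0/\epsilon$ for a small constant $c_0$. Put $t_1=t$, $t_2=0$, and $t_j=5l_j\sqrt{\ln\omega}$ for $j\ge3$. Write $|u|=\sum_cu_c$ and $\xi=(\xi_1,\xi')$. Draw a type $j$ with probability $|u_j|$, and then draw $\xi_1\sim N(t_j,1)$ and $\xi'\sim N(0,I_{d-1})$ independently.

In the *null distribution* $\mathbb P_0$, the cell is drawn from $u_j/|u_j|$.

The *planted distribution* $\mathbb P_v$ depends on a unit vector $v\in\mathbb R^{d-1}$. Take $f:\mathbb R\to\mathbb C$ with standard Gaussian mean zero and $\sup_s|f(s)-e^{\mathrm i\omega s}|\le\omega^{-2}$. Define real $F_1,F_2$ by
$$F_1+\mathrm iF_2=e^{\mathrm i\omega\xi_1}f(v^\top\xi').\tag{4}$$
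For $j=1,2$, the cell is now drawn from $(u_j+F_j\theta_j)/|u_j|$. The other types are unchanged.

All these distributions have cell probabilities $q$ and the same law of $x$. They satisfy Assumption 1 with $R^2=O(\log(1/\epsilon))$.

**Lemma 3.** Let $\Lambda_*=2\sum_{l_j>l_{j'}}\Lambda(u_j,u_{j'})$. For small $\epsilon$, there is an explicit level $\kappa_1$, independent of $v$ and $f$, such that
$$\begin{aligned}\Lambda[\mu]&\le\Lambda_*&&\text{for every scorer under }\mathbb P_0,\\ \Lambda[\mu]&\ge\Lambda_*+\epsilon&&\text{for every }\epsilon\text{-solution under }\mathbb P_v.\end{aligned}\tag{5}$$

A solver therefore distinguishes $\mathbb P_v$ from $\mathbb P_0$. We compare this task with the following one.

**Definition 4 (Continuous LWE).** In $\mathrm{CLWE}_n$ one receives independent pairs $(\xi',\phi)$ with $\xi'\sim N(0,I_n)$. Either $\phi$ is independent and uniform on $[0,2\pi)$, or $\phi=6\sqrt n\,v^\top\xi'+Z\bmod2\pi$. Here $v$ is one uniformly random unit vector and $Z\sim N(0,1)$ is fresh noise. The task is to tell which, with constant advantage.

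In the normalization of Bruna et al. (2021), the noise is $1/\sqrt{2\pi}$ and the frequency is $6\sqrt{n/(2\pi)}\ge2\sqrt n$. By their main theorem, a polynomial-time algorithm for this problem gives a polynomial-time quantum algorithm that approximates worst-case lattice problems within polynomial factors.

**Theorem 3.** Suppose $\Delta_1$ is curved and $\epsilon$ is small. Consider an algorithm that, given the levels, returns an $\epsilon$-solution with probability $2/3$ whenever Assumption 1 holds with $R^2=O(\log(1/\epsilon))$.

(a) If it is an SQ algorithm and $d\ge\epsilon^{-5}$, its cost is $d^{\Omega(1/\epsilon^2)}$.

(b) If it and its scorer run in time $\mathcal T(d,\epsilon)$, then $\mathrm{CLWE}_n$ can be solved in time $\mathrm{poly}(n)\,\mathcal T(n+1,\Theta(n^{-1/2}))$.

(c) Consider the aware setting with two groups whose base rates differ. For inter-group fairness, the average equality gaps and BPSN/BNSP fairness, the bound in (a) already holds with $\kappa_1=0$ and Gaussian features in each group, with covariance $I$ and mean of norm at most one.

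Theorems 1 and 3 give the dichotomy. Suppose that $\mathrm{CLWE}_n$ has no quasi-polynomial algorithm, and allow $R^2=O(\log(1/\epsilon))$. Then **an $\epsilon$-solution of (1) can be found in time quasi-polynomial in $d/\epsilon$ if and only if all the metrics are flat.**

## 6 RETURNING A LINEAR MODEL

**Assumption 2.** Within each stratum, $\xi$ is the sum of a random vector of norm at most a constant $R_0$ and an independent $N(0,I)$ vector.

This implies Assumption 1 with constant $R$. It covers the instances of Proposition 3 and Theorem 3(c), whose exponents are matched by the next theorem.

**Theorem 4.** Suppose Assumption 2 holds. Let $k=\log(1/\epsilon)$ if all the metrics are flat, and $k=1/\epsilon^2$ otherwise. With probability at least $0.9$, a linear $\epsilon$-solution can be found from $d^{O(k)}$ data points in time $d^{O(k)}+d\,e^{\mathrm{poly}(1/\epsilon)}$.

## 7 CONCLUSION and LIMITATION

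We classified AUC-based fairness constraints by the cost of solving the training problem without surrogates. Flat constraints leave the exponent of $d$ logarithmic in $1/\epsilon$. Any curved constraint makes it at least quadratic in the SQ model, so no choice of surrogate loss closes the approximation gap cheaply in that model.

The algorithms have large exponents and are not meant for direct use. The lower bounds are either restricted to SQ algorithms or conditional on continuous LWE. For a general curved metric they use $R^2=O(\log(1/\epsilon))$, which leaves a logarithmic factor between the exponents in Theorems 2 and 3. Finally, the aware and blind settings differ both in what the scorer sees and in which conditional laws are assumed smooth.

## A EXAMPLES of FLAT and CURVED METRICS

Let the groups be $A$ and $B$, with cells $A+,A-,B+,B-$. Abbreviate $\mathcal D_\pm$ to $\pm$. In the aware setting, $\mathcal Z$ is spanned by $\theta^A=e_{A+}-e_{A-}$ and $\theta^B=e_{B+}-e_{B-}$. A metric is therefore flat exactly when $M(\theta^A,\theta^B)=0$.

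For Theorem 3(c) we also need the restrictions $q^A,q^B$ of $q$ to the two groups. By (2), $4M_{\mathcal G,\mathcal G'}(q^A,q^B)=\Pr(A\mid\mathcal G)-\Pr(A\mid\mathcal G')$.

| Metric | $(\mathcal G_1,\mathcal G_1');(\mathcal G_2,\mathcal G_2')$ | $4M(\theta^A,\theta^B)$ | $4M(q^A,q^B)$ |
|---|---|---|---|
| Group AUC | $(A,B);(\mathcal C,\mathcal C)$ | $0$ | $1$ |
| Intra-group | $(A+,A-);(B+,B-)$ | $0$ | $0$ |
| Inter-group | $(A+,B-);(B+,A-)$ | $-\frac1{q_{A+}q_{B-}}-\frac1{q_{B+}q_{A-}}$ | $2$ |
| Equality gaps | $(A\pm,\pm);(\mathcal C,\mathcal C)$ | $\frac1{q_{A\pm}q_\pm}$ | $\frac{q_{B\pm}}{q_\pm}$ |
| BPSN/BNSP | $(+,A-);(A+,-)$ | $\frac1{q_+q_{A-}}+\frac1{q_{A+}q_-}$ | $-\frac{q_{B+}}{q_+}-\frac{q_{B-}}{q_-}$ |

In the blind setting $\mathcal Z$ is larger, so curved metrics remain curved. Group AUC stays flat because $\theta_B=-\theta_A$ on $\mathcal Z$. The intra-group metric becomes curved, since $4M(e_{A+}-e_{B+},\,e_{A-}-e_{B+})=1/(q_{A+}q_{A-})$.

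## B TECHNICAL LEMMAS AND THEIR PROOFS

### B.1 Proof of Lemma 1

(a) Choose a cell $c(g)$ in each stratum and let $\Pi u=\sum_gu_ge_{c(g)}$. Since $u-\Pi u\in\mathcal Z$, flatness gives
$$M(u,u')=M(u,\Pi u')+M(\Pi u,u')-M(\Pi u,\Pi u').$$
In each term, one argument enters only through its stratum totals. Substituting brackets for products and using antisymmetry gives the representation.

Let $I_\omega(s)=\frac2\pi\int_0^\omega\frac{\sin(ts)}t\,dt$. Then $|I_\omega|\le2$ and $|I_\omega^{(j)}|\le\omega^j$ for $j\ge1$. So $I_\omega/2$ and $(I_\omega*\mu_g)/2$ belong to $\mathcal B_\omega$. Fourier inversion gives
$$\rho_{\mu_g}(s)=\frac2\pi\int_0^\infty\frac1t\int\sin(t(s-s'))\,d\mu_g(s')\,dt.\tag{6}$$
The inner integral is at most $e^{-t^2/2}$ in absolute value. Hence $\sup|\rho_{\mu_g}-I_\omega*\mu_g|\le e^{-\omega^2/2}$, and the same holds for $\mu'_g$.

It follows that both $|[\mu_c-\mu'_c,\mu_g]|$ and $\sup|\rho_{\mu_g}-\rho_{\mu'_g}|$ are $O(\delta+e^{-\omega^2/2})$. Now use
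$$[\mu_c,\mu_g]-[\mu'_c,\mu'_g]=[\mu_c-\mu'_c,\mu_g]+[\mu'_c,\mu_g-\mu'_g].\tag{7}$$

(b) Let $Y$ have density proportional to $(\sin(y/4)/y)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\mathbb E|Y|<\infty$. By Fourier inversion, $\psi(s)=\mathbb E\operatorname{sign}(s-Y/\omega)$ belongs to $\mathcal B_\omega$. Also $\int|\operatorname{sign}(s)-\psi(s)|\,ds\le2\mathbb E|Y|/\omega$.

By smoothness, $\mu_c$ and $\mu'_c$ have densities at most one. Therefore $\sup|\rho_{\mu_c}-\rho_{\mu'_c}|=O(\delta+1/\omega)$. Apply (7) with a cell in place of $g$, and use antisymmetry for the first term. ∎

### B.2 Proof of Lemma 2

The space $\mathcal Z$ is spanned by vectors supported on single strata. So there are $\theta_1,\theta_2\in\mathcal Z$, supported on strata $g_1,g_2$ (possibly equal), with $M(\theta_1,\theta_2)\ne0$. Write $\eta(u)=u_{\mathcal D_+}/|u|$. By (2),
$$M_0(u,u')=\frac{|u|\,|u'|\,(\eta(u)-\eta(u'))}{4q_{\mathcal D_+}q_{\mathcal D_-}}.\tag{8}$$

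We claim that there are probability vectors $p,p'$ with supports exactly $g_1,g_2$ such that $\eta(p)=\eta(p')$ and $M(p,p')\ne0$. Suppose not. On the product of the affine hulls of the two simplices, the polynomial $M(p,p')$ then vanishes on a nonempty open subset of the hyperplane $\eta(p)=\eta(p')$. It is therefore divisible by $\eta(p)-\eta(p')$.

This factor has degree one in each of $p$ and $p'$, since every stratum contains both labels. So the quotient is constant, and the mixed derivative of $M(p,p')$ along $\theta_1$ and $\theta_2$ is zero. That derivative equals $M(\theta_1,\theta_2)$, a contradiction.

Let $u_1,u_2$ be positive multiples of $p,p'$, small enough that $q-u_1-u_2$ has positive entries. In each stratum, split this remainder into two types. The first receives a fraction $s\in(0,1)$ of each positive cell and half of each negative cell. The two values of $\eta$ are strictly monotone in $s$, in opposite directions. We can thus arrange that $\eta(u_2),\dots,\eta(u_J)$ are distinct. Choose the integers $l_j$ in the same order as the $\eta(u_j)$.

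Since $M(u_1,u_2)\ne0$, one of $t=0$ and $t=1$ gives $\Delta_*\ne0$. Choose the sign of $M$ so that $\Delta_*>0$.

Take a positive cell $c_+$ and a negative cell $c_-$ in $g_1$. Add $\varsigma(e_{c_+}-e_{c_-})$ to $u_1$ and subtract it from a remainder type in $g_1$. Set $\lambda=M_0(u_1,u_2)/M(u_1,u_2)$. By (8), $\lambda\to0$ as $\varsigma\to0$, and $\lambda>0$ for one sign of $\varsigma$. For small $\varsigma$ of that sign, (b) and (c) hold by (8) and continuity. Finally, shrink $\theta_1,\theta_2$ and choose the sign of $\theta_2$ to obtain (a). ∎

### B.3 Proof of Lemma 3

For any scorer, let $\nu_j$ be the law of its score given type $j$. Under $\mathbb P_0$, the cell is independent of $x$ given the type, so $\mu_c=\sum_ju_{jc}\nu_j$. By Lemma 2(b),
$$\Lambda[\mu]=\sum_{j,j'}\Lambda(u_j,u_{j'})[\nu_j,\nu_{j'}]\le\Lambda_*.$$

Under $\mathbb P_v$, consider the linear scorer $h=\xi_1+v^\top\xi'$. Here $\nu_j=N(t_j,2)$, with density $\varphi_j$. Up to $O(\omega^{-2})$ in total variation,
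$$\mu_c=\sum_ju_{jc}\nu_j+\theta_{1c}\alpha_1+\theta_{2c}\alpha_2,\qquad d\alpha_1=\cos(\omega s)\,d\nu_1,\quad d\alpha_2=\sin(\omega s)\,d\nu_2.$$
Integrating by parts twice gives, uniformly in $s$ and the centers $t_j$,
$$\rho_{\alpha_1}(s)=\tfrac2\omega\sin(\omega s)\varphi_1(s)+O(\omega^{-2}),\qquad\rho_{\alpha_2}(s)=-\tfrac2\omega\cos(\omega s)\varphi_2(s)+O(\omega^{-2}).$$
One more integration by parts, with $2\cos^2(\omega s)=1+\cos(2\omega s)$, gives
$$[\nu_j,\alpha_1],\ [\nu_j,\alpha_2]=O(\omega^{-2}),\qquad[\alpha_1,\alpha_2]=-\frac1\omega\int\varphi_1\varphi_2+O(\omega^{-2}).$$
Also $[\nu_1,\nu_2]=2\Phi(t/2)-1$. For $l_j>l_{j'}$, the Gaussian tail bound gives $[\nu_j,\nu_{j'}]=1-O(\omega^{-2})$.

Put $\chi=2M(\theta_1,\theta_2)\int\varphi_1\varphi_2$. It is bounded below by a positive constant for $|t|\le1$. Since $M_0$ is flat, $M_0(\theta_1,\theta_2)=0$. Expanding the brackets therefore yields
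$$\Delta(h)=\Delta_*-\frac\chi\omega+O(\omega^{-2}),\qquad\mathrm{AUC}(h)-\tfrac12=\Lambda_*+\lambda\Delta_*+O(\omega^{-2}).\tag{9}$$

Set $\kappa_1=\Delta_*-\chi/(2\omega)$. For large $\omega$ we have $0\le\Delta(h)\le\kappa_1$, so $h$ is feasible. The family $\mu$ of any $\epsilon$-solution then satisfies
$$\Lambda[\mu]\ge\mathrm{AUC}(h)-\tfrac12-\epsilon-\lambda(\kappa_1+\epsilon)\ge\Lambda_*+\frac{\lambda\chi}{2\omega}-(1+\lambda)\epsilon-O(\omega^{-2}).\tag{10}$$
If $c_0\le\lambda\chi/(6+2\lambda)$, this is at least $\Lambda_*+\epsilon$ for small $\epsilon$. ∎

## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Proposition 1

Matrix norms are Frobenius norms. Assumption 1 gives $\mathbb E(w^\top\xi)^{2j}\le e\,j!R^{2j}$ for unit $w$, and hence $\mathbb E\|\xi\|^{2j}\le e\,j!(dR^2)^j$. The norm of $\Psi(x,p)$ does not depend on $p$, and
$$\sigma^2:=\mathbb E\|\Psi\|^2\le1+e(k+1)d^k.$$

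Against any law $p^*$ of the cell, a nearest $p\in\mathcal P_g$ has $(p^*-p)^\top W_t\Psi\le\sqrt{|\mathcal C|}\,\|W_t\|\|\Psi\|/T$. By the minimax theorem, this also bounds the value of the linear program. Writing $\|\Psi_t\|$ for the norm at $x_t$, we get
$$\|W_{t+1}\|^2\le\|W_t\|^2+\frac{2\sqrt{|\mathcal C|}}T\|W_t\|\|\Psi_t\|+2\|\Psi_t\|^2.$$
Now $x_t$ is independent of $W_t$, and $\mathbb E\|W_t\|\le\sqrt2\sigma T$. Therefore $\mathbb E\|W_{T+1}\|^2=O(\sigma^2T)$.

Given the training data, the output forecaster has residual
$$\bar W:=\mathbb E[(e_c-P)\Psi(x,P)^\top]=\frac1T\sum_t\mathbb E[D_t\mid W_t].$$
The difference $W_{T+1}-T\bar W$ is a sum of martingale differences, with second moment at most $2\sigma^2T$. So $\mathbb E\|\bar W\|^2=O(\sigma^2/T)$.

Let $N_0=\mathrm{poly}(1/\delta)=e^{O(k)}$ be the number of possible values of $\bar P$. By Markov's inequality, some $T=d^{O(k)}$ gives $\|\bar W\|\le\delta\min(e^{-k},N_0^{-1/2})$ with probability $0.95$. Each linear program has size polynomial in $T$, which gives the running time.

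By Cauchy–Schwarz, $\sum_\beta|\mathbb E[(\mathbb I_c-P_c)\mathbb I(\bar P=\beta)]|\le\delta$, where $\mathbb I_c$ indicates cell $c$. Replacing $P_c$ by $\beta_c$ costs at most $\delta$. This proves (3).

Next, $\mathbb I_c-P_c$ vanishes outside the stratum of $c$, so the intercept can be absorbed into the test function. It suffices to bound $|\mathbb E[(\mathbb I_c-P_c)\psi(w^\top\xi)]|$ for $\psi\in\mathcal B_\omega$.

The degree-$k$ Taylor polynomial of $\psi$, evaluated at $w^\top\xi$, is linear in $\Psi$. Its coefficient vector has squared norm at most $\sum_j(\omega R)^{2j}/j!=e^{\omega^2R^2}$. Its contribution is therefore at most $\delta$. The remainder contributes at most
$$\frac{\omega^{k+1}\mathbb E|w^\top\xi|^{k+1}}{(k+1)!}\le\sqrt e\Big(\frac{e\omega^2R^2}{k+1}\Big)^{(k+1)/2}\le e^{-k/2}\le\delta.\qquad∎$$

### C.2 Proof of Proposition 2

With probability $0.95$, $\hat J$ is within $\delta$ in $\ell_1$ of the law of $(c,\bar P)$. Then, for every $K$, the true family $\mu^K$ is within $\delta$ of $\hat\mu^K$ in total variation. So any kernel feasible for one of the linear programs satisfies
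$$M_i[\mu^K]=\Gamma_i(K)+O(C\delta)\qquad(i=0,\dots,m).$$
It remains to show that, for each $h$ feasible in (1), some program has value at least $\mathrm{AUC}(h)-\frac12-O(\delta)$. The constants below do not depend on $C$.

*Intercepts.* Let $a=R\sqrt{\ln(e/\delta)}$, so that $\Pr(|w^\top\xi|\ge a)\le\delta$. Sort the intercepts and shrink every consecutive gap larger than $2a$ to $2a$. Then translate them so that $|b_g|\le2|\mathcal C|a$. Any two individuals with $|w^\top\xi|<a$ keep their order, so each bracket changes by $O(\delta)$. We continue with this linear scorer, for which $\Pr(|h|>L)\le\delta$.

*Rounding.* Let $\bar h$ be the point of $\mathcal S$ nearest to $h$. The density of $h$ is at most one, so each value of $\bar h$ has probability $O(\delta)$. Each $\tilde\mu_c$ is dominated by the law of $h$. Hence rounding changes the brackets of $\tilde\mu$, and its rank functions on $\mathcal S$, by $O(\delta)$.

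*The kernel.* Let $K(s\mid\beta)=\Pr(\bar h=s\mid\bar P=\beta)$. By (3), $\hat\mu_c^K$ is within $O(\delta)$ in total variation of
$$\sum_\beta\beta_c\Pr(\bar P=\beta)K(\cdot\mid\beta)=\mathbb E[\bar P_c\,\mathbb I(\bar h\in\cdot)].$$
This is within $\delta$ of the rounding of $\tilde\mu_c$.

By (ii), some $(r_E)$ is thus within $O(\delta)$ of $(\rho_{\hat\mu^K_E})$ on $\mathcal S$. For this choice, (i) gives $\Gamma_i(K)=M_i[\tilde\mu]+O(\delta)=M_i[\mu]+O(\delta)$. So $K$ is feasible when $C$ is large, and it has the required value. ∎

### C.3 Proofs of Theorems 1 and 2

Take $\delta=\Theta(\epsilon)$ with a small enough constant.

For Theorem 1, let $\omega^2=2\ln(1/\delta)$ and let $\mathcal E$ be the strata. Proposition 1 and Lemma 1(a) give condition (i) of Proposition 2.

For (ii), recall that $\tilde\mu_g=\mu_g$. Differentiating (6) gives, for $j\ge1$,
$$|\rho_{\mu_g}^{(j)}|\le\frac2\pi\int_0^\infty t^{j-1}e^{-t^2/2}\,dt\le\sqrt{2^jj!}.$$
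Cover $[-L,L]$ by $O(R)$ intervals of radius $\omega$. On the interval centered at $s_0$, expand $\rho_{\mu_g}$ in powers of $(s-s_0)/\omega$ and keep $n_0=\lceil15\omega^2\rceil$ terms. The remainder is at most $(2e\omega^2/n_0)^{n_0/2}\le\delta$. Each coefficient is at most $(2\omega^2)^{j/2}/\sqrt{j!}\le e^{\omega^2}=\delta^{-2}$ in absolute value.

Rounding the coefficients to multiples of $\delta/n_0$ adds an error of at most $\delta$. Let $\mathcal N$ consist of all such piecewise polynomials, clipped to $[-1,1]$. Then (ii) holds and $|\mathcal N|=e^{O(R\log^2(1/\delta))}$. Each linear program has size $\mathrm{poly}(R/\delta)$. This proves Theorem 1.

For Theorem 2, let $\omega=1/\delta$ and let $\mathcal E$ be the cells. Proposition 1 and Lemma 1(b) give (i). Let $\mathcal N$ consist of all nondecreasing maps from $\mathcal S$ to $\delta\mathbb Z\cap[-1,1]$. Then (ii) holds and $|\mathcal N|\le2^{|\mathcal S|+2/\delta+1}\le d^{O(R^2/\epsilon^2)}$. ∎

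### C.4 Proof of Theorem 4

Constants here may depend on $R_0$. Choose $\delta$ and $\omega$ as in Appendix C.3. Set $k=\lceil8\omega^2\rceil$, which has the order stated in the theorem, and $\tau=\delta/k^2$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives, for every function $F$,
$$\mathbb E|F(\xi)|\le e^{R_0^2/2}\|F\|_{L^2(N(0,I))}.\tag{11}$$

Let $H_j$ be the orthonormal Hermite polynomials. Let $\mathbf H_j(\xi)$ be the symmetric Hermite tensors, so that $\langle\mathbf H_j(\xi),w^{\otimes j}\rangle=H_j(w^\top\xi)$ for unit $w$. The map $U\mapsto\langle\mathbf H_j,U\rangle$ is an isometry from symmetric tensors into $L^2(N(0,I))$. By (11), $U_{cj}=\mathbb E[\mathbb I_c\mathbf H_j(\xi)]$ therefore has Frobenius norm $O(1)$.

By (11) and hypercontractivity, $\mathbb E\|\mathbf H_j(\xi)\|^2=O((3d)^j)$. So $d^{O(k)}$ data points give, with probability $0.95$, empirical averages $\hat U_{cj}$ within $\tau$ of $U_{cj}$ for all $c$ and $1\le j\le k$.

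View each $\hat U_{cj}$ as a $d\times d^{j-1}$ matrix. Let $V$ be spanned by all their left singular vectors with singular value above $\tau$. Then $\dim V=O(k/\tau^2)$. Let $w_V$ be the projection of a unit vector $w$ on $V$. Replacing one factor at a time and using symmetry gives $|\langle\hat U_{cj},w^{\otimes j}-w_V^{\otimes j}\rangle|\le j\tau$.

Fix a unit vector $w_0\perp V$, or let $w_0=0$ if $V=\mathbb R^d$. Then $w'=w_V+\|w-w_V\|w_0$ is a unit vector with the same projection as $w$. Hence
$$\big|\mathbb E[\mathbb I_c(H_j(w^\top\xi)-H_j(w'^\top\xi))]\big|\le(2j+2)\tau\qquad(j\le k).$$

For $\psi\in\mathcal B_\omega$ and $Z\sim N(0,1)$, the $j$th Hermite coefficient is $\mathbb E\psi^{(j)}(Z)/\sqrt{j!}$. Its absolute value is at most $\min(1,\omega^j/\sqrt{j!})$. The terms of degree above $k$ thus have $L^2$ norm at most $e^{-k/2}\le\delta$. By (11), the families of $w^\top\xi+b_g$ and $w'^\top\xi+b_g$ are within $O(k^2\tau+\delta)=O(\delta)$ in $\operatorname{dist}_\omega$. By Lemma 1, their objectives and metrics differ by $O(\delta)$.

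It therefore suffices to search over unit vectors in $V+\mathbb Rw_0$. By Appendix C.2, the intercepts may be taken in $[-L,L]$. Use a $\delta^2$-net of these parameters. By Markov's inequality, passing to the net moves a score by more than $\delta$ with probability $O(\delta)$. Two independent scores lie within $2\delta$ of each other with probability $O(\delta)$. So each bracket changes by $O(\delta)$.

The net has $e^{\mathrm{poly}(1/\epsilon)}$ points. By Hoeffding's inequality, $\mathrm{poly}(1/\epsilon)$ new data points estimate all their brackets within $\delta$ with probability $0.95$. Return the point with the largest estimated AUC among those whose estimated metrics are at most $\kappa_i+C\delta$ in absolute value. ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 A Hidden-Direction Lemma

**Lemma 4.** Let $\mathbb P_0$ and $(\mathbb P_v)$ have the same law of $x$, with $\xi'\sim N(0,I_{d-1})$, and satisfy (5) for a fixed matrix $\Lambda$. Suppose that, for each query $Q$,
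$$\mathbb E_{\mathbb P_v}Q-\mathbb E_{\mathbb P_0}Q=\operatorname{Re}\mathbb E[G(\xi')f(v^\top\xi')],\tag{12}$$
where $G=O(1)$ does not depend on $v$. Suppose that $|f|\le2$ and that $f$ is orthogonal under $N(0,1)$ to all polynomials of degree below $k$. If $k=\Omega(\log(1/\epsilon))$, $d>k^2$ and $\epsilon$ is small, then an SQ algorithm that finds an $\epsilon$-solution for every $\mathbb P_v$ with probability $2/3$ has cost $d^{\Omega(k)}$.

*Proof.* Let $v,v'$ be independent uniform unit vectors. Put $f_v=f(v^\top\xi')$ and $a(v)=\mathbb E[Gf_v]$. The Hermite expansion gives $|\langle f_v,f_{v'}\rangle|\le4|v^\top v'|^k$. Also
$$\mathbb E_{v'}|v^\top v'|^k\le(k/(d-1))^{k/2}\le\vartheta:=(d-1)^{-k/4}.$$
By Cauchy–Schwarz and $2|a(v)a(v')|\le|a(v)|^2+|a(v')|^2$,
$$\mathbb E_v|a(v)|^2\le\|G\|_2\,\big\|\mathbb E_v[\overline{a(v)}f_v]\big\|_2\le\|G\|_2\big(4\vartheta\,\mathbb E_v|a(v)|^2\big)^{1/2}.$$
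So the difference (12) has mean square $O(\vartheta)$.

Fix the algorithm's random bits and answer its queries exactly under $\mathbb P_0$. It returns a scorer $S$ that does not depend on $v$. By Chebyshev's inequality, the answers are also valid for $\mathbb P_v$, except for a fraction $O(N\vartheta/\tau^2)$ of the directions.

Let $\mu^0$ and $\mu^v$ be the families of $S$ under the two distributions. Both are dominated by the law of $S$, which does not depend on $v$. Each value $\rho_{\mu_c}(s)=\mathbb E[\mathbb I_c\operatorname{sign}(s-S)]$ is the expectation of a query. So (7) gives $\mathbb E_v|\Lambda[\mu^v]-\Lambda[\mu^0]|=O(\sqrt\vartheta)$.

By (5), $S$ is an $\epsilon$-solution for only a fraction $O(\sqrt\vartheta/\epsilon)=o(1)$ of the directions. Averaging over the random bits gives $2/3\le O(N\vartheta/\tau^2)+o(1)$. ∎

### D.2 Proof of Theorem 3

(a) Let $k=\lfloor\omega^2/10\rfloor$. In $L^2(N(0,1))$, the projection of $e^{\mathrm i\omega s}$ on the polynomials of degree below $k$ has squared norm
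$$e^{-\omega^2}\sum_{j<k}\frac{\omega^{2j}}{j!}\le2^ke^{-\omega^2/2}.$$
For real polynomials $p$ of such degree, hypercontractivity and Hölder's inequality give $\|p\|_2\le3^k\|p\|_1$. Hence $|\mathbb E[p(Z)e^{\mathrm i\omega Z}]|\le e^{-\omega^2/10}\|p\|_1$.

Apply the Hahn–Banach theorem in $L^1$ to the real and imaginary parts of this functional. We obtain $f_0$ with $|f_0|\le2e^{-\omega^2/10}$ that has the same inner products with these polynomials as $e^{\mathrm i\omega s}$.

Then $f(s)=e^{\mathrm i\omega s}-f_0(s)$ is admissible in (4) and orthogonal to all polynomials of degree below $k$. Summing over the cell and the type and integrating out $\xi_1$ gives (12). Lemmas 3 and 4 now give cost $d^{\Omega(k)}=d^{\Omega(1/\epsilon^2)}$.

(b) Let $d=n+1$, $\omega=6\sqrt n$ and $\epsilon=c_0/\omega$. Turn each pair $(\xi',\phi)$ into a data point as in Section 5, replacing $f(v^\top\xi')$ in (4) by
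$$e^{1/2}e^{\mathrm i\phi}-e^{-\omega^2/2}.$$
This number has modulus at most two, and computing it does not require $v$. The cell probabilities are affine in it, so only its conditional mean given $\xi'$ matters.

In the second case of Definition 4, that mean is $f(v^\top\xi')$ with $f(s)=e^{\mathrm i\omega s}-e^{-\omega^2/2}$. This $f$ is admissible, so the data have law exactly $\mathbb P_v$. In the first case, each data point is within $O(e^{-\omega^2/2})$ of $\mathbb P_0$ in total variation. Every scorer then has $\Lambda[\mu]\le\Lambda_*+o(\epsilon)$.

Run the algorithm on these data, answering "uniform" if it or its scorer exceeds the time bound. Estimate $\Lambda[\mu]=\mathbb E[\Lambda_{cc'}\operatorname{sign}(S-S')]$ within $\epsilon/4$, with probability $0.99$, from $O(\epsilon^{-2})$ new pairs. By (5), comparing the estimate with $\Lambda_*+\epsilon/2$ distinguishes the two cases with constant advantage.

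(c) Use only the two types $u_1=q^A$ and $u_2=q^B$. By Appendix A, $M(u_1,u_2)\ne0$. Since the base rates differ, (8) gives $M_0(u_1,u_2)\ne0$. Choose the sign of $M$ so that $\lambda=M_0(u_1,u_2)/M(u_1,u_2)>0$. Lemma 2 then holds with $\theta_1,\theta_2$ multiples of $\theta^A,\theta^B$ and with one value $t^*\in\{\pm1\}$ of $t$. The features have the stated Gaussian form for every $|t|\le1$.

The expansions (9) hold uniformly for $|t|\le1$. The value $\Delta(h)$ is continuous in $t$ and independent of $v$. It is negative at $t=0$ and positive at $t^*$. Choose $t$ with $\Delta(h)=0$. Then $h$ is feasible for $\kappa_1=0$, and (9) gives $0\le\Delta_*-\chi/(2\omega)$. So (10) holds with $\kappa_1=0$, and the proof of (a) applies. ∎

### D.3 Proof of Proposition 3

For odd $k\ge3$, let $f(s)=H_k(\sqrt2s)e^{-s^2/2}$. Cramér's inequality $|H_k(s)|\le1.09\,e^{s^2/4}$ gives $|f|\le2$. A change of variables gives
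$$\mathbb E[f(Z)\psi(Z)]=2^{-1/2}\,\mathbb E[H_k(Z)\psi(Z/\sqrt2)].$$
So $f$ is orthogonal to all polynomials of degree below $k$. Since $\mathbb E\,\Phi((Z+s)/\sqrt2)=\Phi(s/\sqrt3)$,
$$|\mathbb E[f(Z)\Phi(Z)]|=\frac{3^{-k/2}|\Phi^{(k)}(0)|}{\sqrt{2\,k!}}=\frac{3^{-k/2}(k-2)!!}{\sqrt{4\pi\,k!}}\ge\frac{3^{-k/2}}{4k}.$$

Fix $\theta\in\mathcal Z$ with $\theta_{\mathcal D_+}>0$ and $q\pm2\theta\ge0$. Let $\xi\sim N(0,I)$. Draw the cell from $q$ under $\mathbb P_0$, and from $q+f(v^\top\xi')\theta$ under $\mathbb P_v$. Then (12) holds.

Every scorer has AUC $\frac12$ under $\mathbb P_0$. Under $\mathbb P_v$,
$$\mathrm{AUC}(\pm v^\top\xi')=\tfrac12\pm4M_0(\theta,q)\,\mathbb E[f(Z)\Phi(Z)],$$
and $M_0(\theta,q)>0$ by (2). So $\mathrm{OPT}\ge\frac12+2\epsilon$ for some $k=\Theta(\log(1/\epsilon))$. Thus (5) holds with $\Lambda=M_0$ and $\Lambda_*=0$, and Lemma 4 applies. ∎
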